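\documentclass[11pt]{article}
\usepackage[margin=2.7cm,nohead]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}

\begin{document}

\title{Optimal acceleration of the subgradient method by non-monotone line search on piecewise smooth convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
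Ferreira, Santos and Souza proposed a subgradient method whose line search tolerates a prescribed growth of the objective, and suggested that it should behave like the gradient method. We determine how far this is possible for convex functions made of finitely many smooth pieces. With an oscillating sequence of tolerances, the best value after $k$ iterations converges at the rate $k^{-2/3}$ instead of the classical $k^{-1/2}$. Under growth of order $p\ge2$, the rate is $k^{-2p/(3p-4)}$ instead of $k^{-p/(2p-2)}$. These rates hold almost surely, up to logarithmic factors, for one random sequence of tolerances that does not depend on the function. For strongly convex functions, a deterministic sequence gives $O(k^{-2})$ instead of $O(k^{-1})$. Each iteration moves along a single subgradient, and neither strict complementarity nor linear independence is assumed. All these exponents are optimal: on explicit functions of two variables, no sequence of non-negative step-sizes improves them. On the same functions, every run that beats the classical rate is non-monotone by an unbounded factor.
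\end{abstract}

\noindent\textbf{AMS subject classifications.} 90C25, 65K05, 49J52, 90C60.

\section{Introduction}

We consider the problem
\begin{equation}\label{eq:problem}
\min f(x),\qquad \mbox{s.t. } x\in\R^n,
\end{equation}
where $f:\R^n\to\R$ is convex and possibly non-differentiable, and the subgradient iteration
\begin{equation}\label{eq:sg}
x^{k+1}=x^k-\lambda_ks^k,\qquad s^k\in\partial f(x^k),\quad \lambda_k\ge0 .
\end{equation}
With suitable step-sizes, \eqref{eq:sg} finds an $\epsilon$-optimal point in $O(\epsilon^{-2})$ iterations. This improves to $O(\epsilon^{-(2-2/p)})$ if $f$ grows like the $p$-th power of the distance to the solution, and so to $O(\epsilon^{-1})$ if $f$ is strongly convex; see \cite{JM,Shor,YL}. These bounds are optimal when the function and the dimension may change with $\epsilon$ \cite{NY}. Recent work on step-sizes for \eqref{eq:sg} has accordingly focused on adaptivity and on logarithmic factors; see for instance \cite{KS}. However, many objectives are fixed functions with finitely many smooth pieces, such as finite maxima, exact penalties, and models with hinge losses or $\ell_1$ terms. The lower bounds of \cite{NY} do not determine the asymptotic speed of \eqref{eq:sg} on such a function.

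Non-monotone line searches go back to \cite{GLL,ZH}. Ferreira, Santos and Souza \cite{FSS} used one to boost the DC algorithm along directions that may be of ascent. In their concluding section they applied the same idea to \eqref{eq:sg}, accepting a step-size $\lambda$ when
\begin{equation}\label{eq:armijo}
f(x^k-\lambda s^k)\le f(x^k)-\rho\lambda\|s^k\|^2+\nu_k
\end{equation}
for a tolerance $\nu_k>0$. They expected this method to behave like a gradient method, and proposed the matter for investigation. The bounds obtained afterwards in \cite{FGSS} are of the classical order. Gradient-like guarantees are known for upper-$C^2$ functions \cite{ACPT,KKL}, but convex functions of that class are smooth. With a monotone Armijo--Wolfe search, the method can fail on a function with two linear pieces \cite{AO}.

The aim of this paper is to settle the question, in terms of iteration-complexity, for piecewise smooth convex functions. The optimal exponent turns out to lie halfway between those of the gradient method and of the classical subgradient method:
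\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
 & convex & growth $p>2$ & strongly convex\\
\hline
Armijo gradient method, $f$ smooth & $\epsilon^{-1}$ & $\epsilon^{-(1-2/p)}$ & $\log(1/\epsilon)$\\
known bounds for \eqref{eq:sg} & $\epsilon^{-2}$ & $\epsilon^{-(2-2/p)}$ & $\epsilon^{-1}$\\
this paper, $f$ piecewise smooth & $\epsilon^{-3/2}$ & $\epsilon^{-(3/2-2/p)}$ & $\epsilon^{-1/2}$\\
\hline
\end{tabular}
\end{center}
The first two entries of the last row hold up to logarithmic factors and use random tolerances (Theorem~\ref{th:main}). The third is deterministic and has no logarithmic factor (Theorem~\ref{th:strong}). No exponent in that row can be improved by any choice of step-sizes, even one made with full knowledge of $f$, and non-monotonicity is necessary for any gain over the classical rates (Theorem~\ref{th:lower}). To the best of our knowledge, both the upper and the lower bounds are new.

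In the classical analysis, steps of size $\eta$ limit the accuracy to order $\eta$. We measure the distance to a small flat disk instead of the distance to a solution. The disk absorbs the zigzag across the kinks of $f$, and the remaining error has order $\eta^2$. Hence, accuracy $\epsilon$ is compatible with steps of size about $\sqrt\epsilon$, provided that they are interrupted by short runs of rapidly decreasing steps.

Several earlier ideas enter here. The splitting of $\R^n$ into a sharp and a smooth subspace is the $\mathcal{UV}$-decomposition of \cite{LOS}. Geometrically decreasing steps for sharp functions are due to Shor and Goffin \cite{Goffin,Shor}, and sawtooth schedules are used in practice \cite{LH}. The closest result to our basic inequality is in \cite{DDJ1}: near a regular active manifold, the projections of the iterates of \eqref{eq:sg} follow an inexact Riemannian gradient method. Our inequality needs no active manifold and holds far from the solution. For smooth functions, acceleration by step-sizes alone was proved in \cite{AP,Grimmer}, and \cite{DDJ2} alternates short steps towards a ravine with long steps along it. Finally, methods that combine several subgradients can converge linearly, or nearly so, on piecewise smooth functions with quadratic growth \cite{DJ,HL,LZ}. Our lower bound shows that step-sizes alone cannot match them.

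Section~\ref{sec2} collects definitions and auxiliary results. Section~\ref{sec3} states the method and the strategies for the tolerances. Sections~\ref{sec4} and \ref{sec5} contain the analysis for convex and strongly convex functions. The lower bounds are proved in Section~\ref{sec6}, and Section~\ref{sec7} lists some open questions.

\section{Preliminaries}\label{sec2}

We use standard facts of convex analysis from \cite{Rock}. For a non-empty closed convex set $Q$, we write $P_Q$ for the projection onto $Q$, $\ri Q$ for its relative interior and $\sigma_Q(u):=\sup_{a\in Q}\ip au$ for its support function. The directional derivative of a convex $f:\R^n\to\R$ is $f'(x;\cdot)=\sigma_{\partial f(x)}$. We set $t_+:=\max\{t,0\}$.

\begin{definition}
A continuous function $f:\R^n\to\R$ is \emph{piecewise smooth} if there are functions $f_1,\dots,f_l:\R^n\to\R$ with locally Lipschitz gradients such that $f(x)\in\{f_1(x),\dots,f_l(x)\}$ for all $x\in\R^n$.
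\end{definition}

\begin{definition}
Let $x^*$ be a minimizer of $f$ and $2\le p<\infty$. The function $f$ has \emph{growth of order $p$} if, for some $\mu>0$, we have $f(x)-f(x^*)\ge\mu\|x-x^*\|^p$ for all $x$ near $x^*$. Growth of order $p=\infty$ means that no condition is imposed.
\end{definition}

\begin{remark}\label{re:extend}
If $f$ is convex and the growth inequality holds for $\|x-x^*\|\le r$, then it holds for $\|x-x^*\|\le D$, where $D\ge r$, with the constant $\mu(r/D)^{p-1}$. Indeed, convexity gives $f(x)-f(x^*)\ge\mu r^{p-1}\|x-x^*\|$ when $\|x-x^*\|\ge r$.
\end{remark}

\begin{theorem}[Hoffman \cite{Hoffman}]\label{th:hoffman}
Let $a_1,\dots,a_l\in\R^n$ and $K:=\{u:\ip{a_i}u\le0,\ i=1,\dots,l\}$. There is $\alpha>0$ such that $\max_i\ip{a_i}u_+\ge\alpha\dist(u,K)$ for all $u\in\R^n$.
\end{theorem}

The next result is standard in the theory of piecewise smooth functions; see \cite{Scholtes}. We give the short proof.

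\begin{proposition}\label{pr:pws}
Let $f$ be convex and piecewise smooth, and let $x\in\R^n$. Then $\partial f(x)$ is a polytope and $f(x+u)=f(x)+f'(x;u)+O(\|u\|^2)$ as $u\to0$.
\end{proposition}
\begin{proof}
Let $X_i$ be the interior of $\{f=f_i\}$. The finitely many closed sets $\{f=f_i\}$ cover $\R^n$, so the union of the $X_i$ is dense. Thus, the closures $\overline{X_i}$ with $i\in I:=\{i:x\in\overline{X_i}\}$ cover a neighborhood of $x$. For $i\in I$ we have $f_i(x)=f(x)$, and $a_i:=\nabla f_i(x)\in\partial f(x)$ because the graph of $\partial f$ is closed. Therefore, for small $u$,
\[
\max_{i\in I}\ip{a_i}u\le f(x+u)-f(x)\le\max_{i\in I}\ip{a_i}u+O(\|u\|^2).
\]
It follows that $f'(x;u)=\max_{i\in I}\ip{a_i}u$, which gives both statements.
\end{proof}

\section{Non-monotone subgradient method}\label{sec3}

In this section and the next two, $f:\R^n\to\R$ is convex and satisfies the following assumptions:
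\begin{enumerate}[label={(\textbf{H\arabic*})},ref={(H\arabic*)}]
\item\label{H1} The solution set of \eqref{eq:problem} is non-empty and bounded. We fix a solution $x^*$ and set $f^*:=f(x^*)$.
\item\label{H2} There are $\beta,r_0>0$ such that $f(x^*+u)\le f^*+f'(x^*;u)+\frac\beta2\|u\|^2$ whenever $\|u\|\le r_0$.
\item\label{H3} The set $\partial f(x^*)$ is a polytope, or $0\in\ri\partial f(x^*)$.
\end{enumerate}

\begin{remark}
By Proposition~\ref{pr:pws}, every piecewise smooth convex function satisfies \ref{H2} and \ref{H3} at every minimizer. The assumptions also cover other functions. Condition \ref{H2} is preserved by sums and by composition with affine maps, and it holds at every point for the Euclidean norm and for the largest eigenvalue \cite{SunSun}. Our upper bounds apply to objectives built from these functions whenever \ref{H1} holds and $0\in\ri\partial f(x^*)$.
\end{remark}

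\subsection{The algorithm}

Subgradients are supplied by an oracle, that is, by an arbitrary fixed selection $s(x)\in\partial f(x)$.

\begin{algorithm}[ht]
\caption{Subgradient method with non-monotone line search}\label{alg}
\begin{algorithmic}[1]
\STATE Fix $\rho\in[1/2,1)$, $\zeta\in(0,1)$ and $x^0\in\R^n$. Set $k=0$.
\STATE Set $s^k:=s(x^k)$ and take a tolerance $\nu_k\in(0,1]$.
\STATE Let $\lambda_k$ be the first of the numbers $\nu_k,\zeta\nu_k,\zeta^2\nu_k,\dots$ that satisfies \eqref{eq:armijo}.
\STATE Set $x^{k+1}:=x^k-\lambda_ks^k$, replace $k$ by $k+1$ and return to Step~2.
\end{algorithmic}
\end{algorithm}

In \cite{FSS} the search starts from $\lambda_{k-1}$. Here it starts from $\nu_k$, so that the step-sizes can grow again. We omit the stopping test $s^k=0$ in order to work with infinite sequences. The complexity is measured by
\[
N(\epsilon):=\inf\{k\in\N: f(x^k)-f^*\le\epsilon\}.
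\]

\begin{proposition}\label{pr:basic}
Algorithm~\ref{alg} is well-defined. There are constants $D>0$, $L\ge1$ and $\kappa\in(0,1)$, independent of the tolerances, such that all subgradients of $f$ on $\{x:\|x-x^*\|\le D\}$ have norm at most $L$, and
\begin{equation}\label{eq:basic}
\|x^k-x^*\|\le D,\qquad \kappa\nu_k\le\lambda_k\le\nu_k,\qquad\forall k\in\N.
\end{equation}
In particular, the number of function evaluations per iteration is bounded.
\end{proposition}
\begin{proof}
Step~3 terminates because $f$ is continuous and $\nu_k>0$. Since $\rho\ge1/2$, inequality \eqref{eq:armijo} gives $\lambda_k\|s^k\|^2\le2(f(x^k)-f(x^{k+1})+\nu_k)$. Together with $\ip{s^k}{x^k-x^*}\ge f(x^k)-f^*$, this yields
\[
\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-2\lambda_k\big(f(x^{k+1})-f^*-\nu_k\big).
\]
Thus, the distance to $x^*$ can increase only if $x^{k+1}$ lies in $\{f\le f^*+1\}$, which is bounded by \ref{H1}. This gives $D$. Let $L_0$ bound the subgradients on the ball of radius $D$ around $x^*$, and let $L\ge\max\{1,L_0\}$ be a Lipschitz constant of $f$ on the ball of radius $D+L_0$. For $0<\lambda\le\nu_k/(2L^2)$ we have
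\[
f(x^k-\lambda s^k)-f(x^k)+\rho\lambda\|s^k\|^2\le2\lambda L^2\le\nu_k,
\]
so such a $\lambda$ is accepted. Hence, \eqref{eq:basic} holds with $\kappa:=\zeta/(2L^2)$.
\end{proof}

\begin{remark}
The analysis uses the line search only through \eqref{eq:basic}. If $f$ is globally Lipschitz, then the choice $\lambda_k=\nu_k$ also satisfies \eqref{eq:basic} for some $D$. In that case our upper bounds hold for these predetermined step-sizes as well.
\end{remark}

\subsection{Strategies to choose $\nu_k$}

A \emph{cycle} with parameters $(\eta,m)$ and length $J$ consists of $J$ consecutive iterations with the tolerances
\[
\eta,\quad \eta2^{-1/m},\quad \eta2^{-2/m},\quad\dots,\quad\eta2^{-(J-1)/m}.
\]
We consider two strategies:
\begin{enumerate}[label={(\textbf{S\arabic*})},ref={(S\arabic*)}]
\item\label{S1} For $m=1,2,\dots$, perform the stages $(m,1),\dots,(m,m)$. Stage $(m,i)$ consists of $2^m$ cycles with parameters $(2^{-i},m)$. The length of each cycle is drawn uniformly from $\{1,\dots,m^2\}$, independently of the past.
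\item\label{S2} Fix an integer $b\ge1$. For $m=1,2,\dots$, stage $m$ consists of $b2^m$ iterations with tolerance $2^{-m}$, followed by one cycle with parameters $(2^{-m},m)$ and length $m^2$.
\end{enumerate}

The next example explains why \ref{S1} places a cycle before each long step.

\begin{example}
Let $f(x_1,x_2)=\max\{|x_1|,x_2^2\}$, $x^0=(\eta/2,\sqrt\eta/2)$ and $\nu_k\equiv\eta$. The iterates alternate between the points $(\pm\eta/2,\sqrt\eta/2)$. The piece $x_2^2$ is never active, so the second coordinate never moves. Shorter steps uncover this piece, and a long step makes progress only if it is taken while the piece is active. The random length of the cycles finds such moments without any knowledge of the pieces.
\end{example}

\section{Convergence analysis: $f$ convex}\label{sec4}

In this section and the next one we assume, after a translation, that $x^*=0$ and $f^*=0$. Then $0\le f'(0;x)\le f(x)$ for all $x$. We write $K:=\{u:f'(0;u)\le0\}$, which is a closed convex cone.

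\subsection{Basic inequalities}

\begin{lemma}\label{le:geom}
There are a subspace $V$, a compact convex set $F$ with $0\in F\subset\partial f(0)\cap V$, a vector $d\in V^\perp$ and $\alpha\in(0,1]$ such that the following statements hold:
\begin{enumerate}[label={(\roman*)}]
\item $f(x)\ge\alpha\|P_Vx\|$ for all $x\in\R^n$;
\item $f'(0;rd+w)=\sigma_F(w)$ whenever $\|w\|\le r$;
\item $f(x)\ge\alpha\dist(x,K)$ for all $x\in\R^n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $F$ be the face of $\partial f(0)$ with $0\in\ri F$, and let $V$ be its linear span. Then $F$ contains a ball of $V$ with center $0$ and some radius $\alpha\in(0,1]$. Hence, $f(x)\ge\sigma_F(x)\ge\alpha\|P_Vx\|$, which is (i). If $F=\partial f(0)$, then $K=V^\perp$, and (ii) and (iii) hold with $d=0$.

Otherwise, $\partial f(0)$ is a polytope by \ref{H3}, so the face $F$ is exposed. Since $0\in F$, there is $d\in V^\perp$ with $\ip ad<0$ for every vertex $a\notin F$. After scaling $d$, we have $\ip ad\le-\|a\|$ for these vertices. They then satisfy $\ip a{rd+w}\le0\le\sigma_F(w)$ when $\|w\|\le r$, which proves (ii). Item (iii) follows from Theorem~\ref{th:hoffman}, after decreasing $\alpha$.
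\end{proof}

Define the constants
\[
R:=L+\frac{2L^2}{\alpha},\qquad A:=3R+\frac{6LR}{\alpha},\qquad C_0:=\beta A^2(1+\|d\|)^2,\qquad C_1:=A\|d\|+R,
\]
and $\eta_0:=\min\{1,r_0/(A(1+\|d\|))\}$. For $\eta>0$, we introduce a disk and the squared distance to it:
\[
S_\eta:=\{A\eta d+v: v\in V,\ \|v\|\le R\eta\},\qquad W_\eta(x):=\dist(x,S_\eta)^2 .
\]
All points of $S_\eta$ have norm at most $C_1\eta$, so
\begin{equation}\label{eq:Wnorm}
\Big|\sqrt{W_\eta(x)}-\|x\|\Big|\le C_1\eta,\qquad\forall x\in\R^n.
\end{equation}

\begin{definition}
A point $x$ is \emph{$\eta$-transversal} if $v:=P_Vx$ satisfies
\[
\|v\|\le3R\eta,\qquad f(x)\le2L\|v\|,\qquad\ip{s(x)}v\ge\frac\alpha4\|v\|.
\]
\end{definition}

At such a point, the value of $f$ is controlled by the distance to $V^\perp$, and $-s(x)$ points towards $V^\perp$. The next proposition is the core of the analysis. Its error term has order $\lambda\eta^2$, whereas that of the usual estimate for $\|x-\lambda s(x)\|^2$ has order $\lambda\eta$.

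\begin{proposition}\label{pr:key}
Let $0<\lambda\le\eta\le\eta_0$, $\|x\|\le D$ and $x^+:=x-\lambda s(x)$. The following statements hold:
\begin{enumerate}[label={(\roman*)}]
\item $W_\eta(x^+)\le W_\eta(x)-\lambda\big(f(x)-f'(0;x)\big)+C_0\lambda\eta^2$;
\item if $x$ is not $\eta$-transversal, then $W_\eta(x^+)\le W_\eta(x)-\frac\lambda2f(x)+C_0\lambda\eta^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $W:=W_\eta$, $s:=s(x)$, $z:=A\eta d$, $v:=P_Vx$ and
\[
a:=P_F(s),\qquad g:=s-a,\qquad q:=f(x)-\ip av .
\]
Since $0\in F\subset\partial f(0)\cap V$, we have $\|a\|\le L$, $\|g\|\le\|s\|\le L$ and $q\ge f(x)-f'(0;x)\ge0$.

Let $w:=A\eta g/\|g\|$ if $g\ne0$, and $w:=0$ otherwise. Since $a=P_F(s)$, we have $\sigma_F(w)=\ip aw$. Moreover, $\|z+w\|\le A\eta(1+\|d\|)\le r_0$. The subgradient inequality, \ref{H2} and Lemma~\ref{le:geom}(ii) give
\[
f(x)+\ip s{z+w-x}\le f(z+w)\le\ip aw+\tfrac12C_0\eta^2 .
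\]
Using $\ip a{x-z}=\ip av$ and $\ip gw=A\eta\|g\|$, we rewrite this as
\begin{equation}\label{eq:g}
\ip g{x-z}\ge q+A\eta\|g\|-\tfrac12C_0\eta^2 .
\end{equation}

We split the step into $y:=x-\lambda a$ and $x^+=y-\lambda g$. The first part changes only the component in $V$, from $v$ to $v':=v-\lambda a$. Thus, $W(y)-W(x)=\chi(v')-\chi(v)$, where $\chi(u):=(\|u\|-R\eta)_+^2$. The function $\chi$ is convex and $\nabla\chi(v')=2\theta v'$, where
\[
\theta:=1-\frac{R\eta}{\max\{\|v'\|,R\eta\}}\in[0,1).
\]
Hence, $W(y)-W(x)\le\ip{\nabla\chi(v')}{v'-v}=-2\lambda\theta\big(f(x)-q-\lambda\|a\|^2\big)$. If $\theta>0$, then $\|v\|\ge(R-L)\eta=2L^2\eta/\alpha$, and Lemma~\ref{le:geom}(i) gives $\lambda\|a\|^2\le f(x)/2$. Therefore, in all cases,
\begin{equation}\label{eq:first}
W(y)\le W(x)-\lambda\theta\big(f(x)-2q\big).
\end{equation}

For the second part, let $\bar y:=P_{S_\eta}(y)$. The vectors $y-\bar y$ and $x-z$ differ by at most $(L+R)\eta$ in norm. By \eqref{eq:g} and $\lambda\|g\|\le L\eta$, we obtain
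\begin{align*}
W(x^+)&\le\|y-\lambda g-\bar y\|^2=W(y)-2\lambda\ip g{y-\bar y}+\lambda^2\|g\|^2\\
&\le W(y)-2\lambda q-(2A-2R-3L)\lambda\eta\|g\|+C_0\lambda\eta^2 .
\end{align*}
Since $R\ge L$, we have $2A-2R-3L\ge12LR/\alpha$. Combining with \eqref{eq:first} gives
\[
W(x^+)\le W(x)-\lambda\psi+C_0\lambda\eta^2,\qquad
\psi:=\theta f(x)+2(1-\theta)q+\frac{12LR}{\alpha}\eta\|g\| .
\]
The three terms of $\psi$ are non-negative, and $\psi\ge\min\{f(x),2q\}\ge f(x)-f'(0;x)$. This proves (i).

To prove (ii), we suppose that $\psi<f(x)/2$ and show that $x$ is $\eta$-transversal. First, $\theta<1/2$, so $\|v'\|<2R\eta$ and $\|v\|\le3R\eta$. Second, $2q<f(x)$, so
\[
f(x)<2\ip av\le2L\|v\|\le6LR\eta .
\]
Third, the last term of $\psi$ is smaller than $3LR\eta$, so $\|g\|<\alpha/4$. Hence, by Lemma~\ref{le:geom}(i),
\[
\ip sv=\ip av+\ip gv\ge\frac{f(x)}2-\frac\alpha4\|v\|\ge\frac\alpha4\|v\|. \qedhere
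\]
\end{proof}

The next lemma is a form of the classical argument for geometrically decreasing steps \cite{Goffin,Shor}.

\begin{lemma}\label{le:cycle}
Given $M>0$ and $\gamma\in(0,1]$, there are $M'>0$ and $m_0\in\N$ with the following property. Let $m\ge m_0$, let $Q$ be a non-empty closed convex set, and let $y^0,\dots,y^l$ be consecutive iterates of Algorithm~\ref{alg}, where $y^{t+1}$ is computed with the tolerance $\tau_t:=\tau_02^{-t/m}$. If $\dist(y^0,Q)\le M\tau_0$ and
\[
\ip{s(y^t)}{y^t-P_Qy^t}\ge\gamma\dist(y^t,Q),\qquad t=0,\dots,l-1,
\]
then $\dist(y^l,Q)\le M'\tau_02^{-l/m}$.
\end{lemma}
\begin{proof}
Set $M':=\max\{M,4L^2/\gamma\}$ and choose $m_0$ with $2^{-1/m_0}\ge\max\{3/4,\sqrt{1-\kappa\gamma/M'}\}$. We show by induction that $e_t:=\dist(y^t,Q)\le M'\tau_t$. Suppose that this holds for some $t<l$, and let $\lambda\in[\kappa\tau_t,\tau_t]$ be the step-size taken at $y^t$. If $e_t\le M'\tau_t/2$, then $e_{t+1}\le e_t+L\tau_t\le\frac34M'\tau_t$. Otherwise, $\lambda L^2\le\gamma e_t$ and $\lambda\ge\kappa e_t/M'$, so
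\[
e_{t+1}^2\le e_t^2-2\lambda\gamma e_t+\lambda^2L^2\le e_t^2-\lambda\gamma e_t\le(1-\kappa\gamma/M')e_t^2 .
\]
In both cases $e_{t+1}\le M'\tau_{t+1}$.
\end{proof}

\begin{corollary}\label{co:useful}
There are $C_2>0$ and $m_1\in\N$ with the following property. Let $m\ge m_1$ and $2^{-m}\le\eta\le1$, and let $y^0,\dots,y^{m^2}$ be the iterates of a cycle with parameters $(\eta,m)$ and length $m^2$. Then some $y^t$ with $1\le t\le m^2$ is not $\eta$-transversal or satisfies $f(y^t)\le C_2\eta^2$.
\end{corollary}
\begin{proof}
Suppose that $y^1,\dots,y^{m^2}$ are all $\eta$-transversal. The tolerance at $y^1$ is at least $\eta/2$. Thus, Lemma~\ref{le:cycle} applies to these points with $Q=V^\perp$, $M=6R$ and $\gamma=\alpha/4$. For large $m$ it gives $\|P_Vy^{m^2}\|\le M'\eta2^{-m}\le M'\eta^2$, and hence $f(y^{m^2})\le2LM'\eta^2$.
\end{proof}

\subsection{Iteration-complexity analysis}

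For $\epsilon\in(0,1/2)$, set
\[
T_2(\epsilon):=\log_2(1/\epsilon),\qquad T_p(\epsilon):=\epsilon^{-(1-2/p)}\quad(2<p\le\infty).
\]
This is the order of the usual bound for the gradient method on a smooth convex function with growth of order $p$.

\begin{theorem}\label{th:main}
Suppose that \ref{H1}--\ref{H3} hold, that $f$ has growth of order $p\in[2,\infty]$, and that $(\nu_k)_{k\in\N}$ follows strategy \ref{S1}. Then, with probability one, for all sufficiently small $\epsilon>0$,
\[
N(\epsilon)\le32\,\frac{T_p(\epsilon)}{\sqrt\epsilon}\,\log_2^7(1/\epsilon).
\]
Consequently, up to a power of $\log k$, the gap $\min_{i\le k}f(x^i)-f^*$ is $O(k^{-2/3})$ without any growth condition, and $O(k^{-2p/(3p-4)})$ if $p<\infty$.
\end{theorem}
\begin{proof}
\emph{Step 1: many cycles start at a useful point.}
Consider a stage $(m,i)$ with $m\ge m_1$, and put $\eta:=2^{-i}$. Call a point $x$ \emph{useful} if it is not $\eta$-transversal or $f(x)\le C_2\eta^2$. The starting point of a cycle determines the points $y^1,\dots,y^{m^2}$ that the cycle would visit at full length. By Corollary~\ref{co:useful}, there is a first index $t\ge1$ for which $y^t$ is useful. Call the cycle \emph{successful} if its random length equals this $t$. Given the past, this has probability $m^{-2}$.

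Thus, the number $X$ of successes among the first $2^m-1$ cycles of the stage is binomial, with $\mathbb{E}X\ge2^{m-1}/m^2$. Chebyshev's inequality gives
\[
\mathbb{P}(X\le\mathbb{E}X/2)\le4/\mathbb{E}X\le8m^22^{-m}.
\]
These probabilities are summable over all stages. The cycle that follows a successful one starts at a useful point. By the Borel--Cantelli lemma, the following therefore holds with probability one: for all large $m$ and all $i\le m$, at least $2^m/(4m^2)$ cycles of stage $(m,i)$ start at a useful point. We fix such a realization.

\emph{Step 2: choice of a stage.}
Let $\ell:=\log_2(1/\epsilon)$. Take the least integer $m$, and then the largest $\eta=2^{-i}$, such that
\begin{equation}\label{eq:choice}
2^m\ge\frac{T_p(\epsilon)}{\sqrt\epsilon}\,\ell^4,\qquad \eta^2\le\frac{\kappa\epsilon}{32C_0m^3}.
\end{equation}
For small $\epsilon$ we have $\ell/2\le m\le2\ell$, $\eta\le\eta_0$ and $\max\{1,C_2\}\eta^2\le\epsilon$. By the maximality of $\eta$, there is $c>0$, independent of $\epsilon$, with
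\begin{equation}\label{eq:large}
\frac{\eta2^m}{m^2}\ge c\,T_p(\epsilon)\sqrt\ell .
\end{equation}
In particular, $1\le i\le m$ for small $\epsilon$, so $(m,i)$ is a stage. We claim that one of its iterates satisfies $f(x^k)\le\epsilon$. The theorem then follows, since the number of iterations up to the end of this stage is at most
\[
\sum_{j=1}^mj^32^j\le m^32^{m+1}\le32\,T_p(\epsilon)\epsilon^{-1/2}\ell^7 .
\]

\emph{Step 3: proof of the claim.}
Suppose that $f(x^k)>\epsilon$ throughout the stage, and write $W_k:=W_\eta(x^k)$. If $p<\infty$, Remark~\ref{re:extend} provides $\mu>0$ with $f(x)\ge\mu\|x\|^p$ for $\|x\|\le D$. Since $\eta^p\le\epsilon<f(x^k)$, inequality \eqref{eq:Wnorm} gives
\[
f(x^k)\ge\bar\mu W_k^{p/2},\qquad\bar\mu:=(\mu^{-1/p}+C_1)^{-p}.
\]
Define
\[
\Phi(w):=\int_0^w\frac{dt}{\max\{\epsilon,\bar\mu t^{p/2}\}}\quad\mbox{if }p<\infty,\qquad\Phi(w):=\frac w\epsilon\quad\mbox{if }p=\infty .
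\]
The function $\Phi$ is concave and non-negative, $0<\Phi'\le1/\epsilon$, and $\Phi'(W_k)f(x^k)\ge1$. Since $W_k\le(D+C_1)^2$, direct integration gives $\Phi(W_k)\le CT_p(\epsilon)$, with $C$ independent of $\epsilon$.

By concavity and Proposition~\ref{pr:key}(i), every iteration of the stage satisfies
\[
\Phi(W_{k+1})-\Phi(W_k)\le\Phi'(W_k)(W_{k+1}-W_k)\le C_0\lambda_k\eta^2/\epsilon .
\]
Suppose that $x^k$ is useful and starts a cycle. Then $\lambda_k\ge\kappa\eta$, and $x^k$ is not $\eta$-transversal because $f(x^k)>C_2\eta^2$. In this case Proposition~\ref{pr:key}(ii) gives
\[
\Phi(W_{k+1})-\Phi(W_k)\le C_0\lambda_k\eta^2/\epsilon-\kappa\eta/2 .
\]
The step-sizes of one cycle add up to at most $\eta/(1-2^{-1/m})\le2m\eta$. Summing over the stage, and using Step~1 and \eqref{eq:choice}, we obtain
\[
CT_p(\epsilon)\ge\frac{\kappa\eta2^m}{8m^2}-\frac{2C_0m\eta^32^m}{\epsilon}\ge\frac{\kappa\eta2^m}{16m^2}.
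\]
For small $\epsilon$ this contradicts \eqref{eq:large}, and the claim is proved.
\end{proof}

\begin{remark}
Strategy \ref{S1} does not use $\epsilon$, $p$, $f^*$ or any constant of the problem. The constants in the proof depend on $f$ and $x^0$ only through $D$, $L$, $\beta$, $r_0$, $\alpha$, $\|d\|$, $\mu$ and $p$. They determine, together with the realization, how small $\epsilon$ must be. This dependence is why there is no conflict with the uniform lower bounds of \cite{NY}.
\end{remark}

\section{Convergence analysis: $f$ strongly convex}\label{sec5}

Under strong convexity, Proposition~\ref{pr:key}(i) gives progress at every iteration. Randomization and the logarithmic factors can then be removed.

\begin{theorem}\label{th:strong}
Suppose that \ref{H1}--\ref{H3} hold and that $f$ is strongly convex on a neighborhood of $x^*$. There is $b_0>0$ such that, if $(\nu_k)_{k\in\N}$ follows strategy \ref{S2} with $b\ge b_0$, then
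\[
\|x^k-x^*\|=O(k^{-1}),\qquad\min_{i\le k}f(x^i)-f^*=O(k^{-2}).
\]
Consequently, $N(\epsilon)=O(\epsilon^{-1/2})$.
\end{theorem}
\begin{proof}
Apply Remark~\ref{re:extend} to the functions $f-\ip a\cdot$ with $a\in\partial f(0)$. This gives $\mu\in(0,1]$ such that $f(x)-f'(0;x)\ge\mu\|x\|^2$ for $\|x\|\le D$. We take $b_0:=6/(\kappa\mu)$.

Consider a stage $m$ with $\eta:=2^{-m}\le\eta_0$. By \eqref{eq:Wnorm}, $\|x\|^2\ge W_\eta(x)/2-C_1^2\eta^2$. Hence, with $C_3^2:=2(C_0+\mu C_1^2)/\mu$, Proposition~\ref{pr:key}(i) shows that every iteration of the stage satisfies
\[
W_\eta(x^{k+1})-C_3^2\eta^2\le(1-\mu\lambda_k/2)\big(W_\eta(x^k)-C_3^2\eta^2\big).
\]
Let $r_m$ be the norm of the first iterate of the stage, and let $\pi_k\le1$ be the product of the factors $1-\mu\lambda_i/2$ over the iterations of the stage with $i<k$. Using \eqref{eq:Wnorm} twice, we obtain
\[
\|x^k\|\le\sqrt{\pi_k}\,r_m+C_4\eta,\qquad C_4:=2C_1+C_3 .
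\]
At the end of the stage, $\pi_k\le e^{-\kappa\mu b/2}\le1/16$. Thus, $2^{m+1}r_{m+1}\le\frac12\,2^mr_m+2C_4$, and the sequence $(2^mr_m)$ is bounded. So there is $M>0$ such that
\begin{equation}\label{eq:close}
\|x^k\|\le M2^{-m}\qquad\mbox{for every $m$ and every iterate of stage $m$}.
\end{equation}

Now let $m$ be large, and let $y^0,\dots,y^{m^2}$ be the iterates of the cycle that ends stage $m$. Since $K$ is a cone, $\|P_Ky^t\|\le M\eta$, and \ref{H2} gives $f(P_Ky^t)\le\beta M^2\eta^2/2$. Suppose that $f(y^t)>\beta M^2\eta^2$ for all $t$. Then Lemma~\ref{le:geom}(iii) yields
\[
\ip{s(y^t)}{y^t-P_Ky^t}\ge f(y^t)-f(P_Ky^t)\ge\frac{f(y^t)}2\ge\frac\alpha2\dist(y^t,K).
\]
Lemma~\ref{le:cycle} with $Q=K$ gives $\dist(y^{m^2},K)\le M'\eta^2$, and so $f(y^{m^2})\le(LM'+\beta M^2/2)\eta^2$. In either case, stage $m$ contains an iterate with value $O(4^{-m})$. The first $m$ stages take at most $b2^{m+1}+m^3$ iterations. Together with \eqref{eq:close}, this proves both estimates.
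\end{proof}

\section{Lower bounds for arbitrary step-sizes}\label{sec6}

Fix $p\in[2,\infty)$, and set $\vartheta:=2-2/p\in[1,2)$ and $c:=10^{-3}$. Note that $\vartheta p/2=p-1$. Define $f_p:\R^2\to\R$ by $f_p(x_1,x_2):=\Psi(|x_1|,x_2)$, where, for $\xi\ge0$,
\begin{equation}\label{eq:example}
\Psi(\xi,y):=\xi+\sqrt{1+\xi^2}-1+h(y)+\max_{0\le t\le1}\big\{t\xi-t^\vartheta y-t^2\big\}
\end{equation}
and $h(y):=\int_0^{|y|}\min\{u,c\}^{p-1}du$. The last term of \eqref{eq:example} penalizes long steps: an iterate that has left the valley $x_1=0$ is pushed towards larger $x_2$ on its way back.

\begin{lemma}\label{le:example}
The function $f_p$ is convex and piecewise smooth. Its only minimizer is $0$, with $f_p(0)=0$, and it has growth of order $p$. The function $f_2$ is strongly convex near $0$. For $\xi>0$ the maximizer $t(\xi,y)$ in \eqref{eq:example} is unique, and it is Lipschitz continuous in $(\xi,y)$.
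\end{lemma}
\begin{proof}
Each term of $f_p$ is convex, $f_p(0)=0$, and
\begin{equation}\label{eq:flow}
f_p(x)\ge|x_1|+h(x_2).
\end{equation}
This gives the statements on the minimizer and the growth. For $p=2$, the function $\sqrt{1+x_1^2}+h(x_2)$ is strongly convex near $0$, and $t(\xi,y)=\min\{1,(\xi-y)_+/2\}$.

Let $p>2$. The derivative in $t$ of the maximized expression is $\xi-\gamma(t)$, where $\gamma(t):=t^{\vartheta-1}(2t^{2-\vartheta}+\vartheta y)$. The function $\gamma$ is non-positive on an initial interval, possibly $\{0\}$, and then increases strictly to $\infty$. So there is a unique $\tau>0$ with $\gamma(\tau)=\xi$, and $t(\xi,y)=\min\{\tau,1\}$. Moreover,
\[
\gamma'(\tau)=2+(\vartheta-1)\frac{\xi-2\tau}{\tau}\ge2(2-\vartheta)>0 .
\]
By the implicit function theorem, $\tau$ is $C^1$ in $(\xi,y)$, with bounded gradient where $\tau\le1$. Hence, $t(\xi,y)$ is Lipschitz continuous.

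For every $p\ge2$, uniqueness of the maximizer $t=t(\xi,y)$ gives
\begin{equation}\label{eq:grad}
\partial_\xi\Psi=1+\frac{\xi}{\sqrt{1+\xi^2}}+t\in[1,3],\qquad\partial_y\Psi=h'(y)-t^\vartheta .
\end{equation}
These derivatives are Lipschitz continuous, so they extend, with $t$, to $\xi=0$. Setting $\Psi(\xi,y):=3\Psi(-\xi,y)-2\Psi(-2\xi,y)$ for $\xi<0$ gives a function with Lipschitz gradient on $\R^2$. Therefore, $f_p$ is piecewise smooth, with the two pieces $\Psi(\pm x_1,x_2)$.
\end{proof}

We use the usual oracle, which returns the gradient of an active piece. That is, $s(x)=\nabla f_p(x)$ if $x_1\ne0$, and $s(x)$ is one of the two one-sided limits of $\nabla f_p$ if $x_1=0$. This choice matters only for iterates that land exactly on the line $x_1=0$.

\begin{theorem}\label{th:lower}
Let $x^0\in\R^2$ satisfy $x^0_2>0$. There is $c_0>0$ such that, for every sequence of step-sizes $\lambda_k\ge0$, the iterates $x^{k+1}=x^k-\lambda_ks(x^k)$ satisfy:
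\begin{enumerate}[label={(\roman*)}]
\item $f_p(x^k)\ge c_0(k+1)^{-2p/(3p-4)}$ for all $k\in\N$;
\item $\limsup_{k\to\infty}k^{p/(2p-2)}f_p(x^k)>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Set $\omega:=3p/2-2\ge1$ and consider the convex function
\[
B(x):=x_2+\varphi(|x_1|),\qquad\varphi(\xi):=\frac1{96}\int_0^\xi\min\{u,1\}^\vartheta du .
\]
We show that no step, however long, brings $B$ much closer to $0$. Fix $x\in\R^2$ and $\lambda\ge0$. Write $x^+:=x-\lambda s(x)$, $\xi:=|x_1|$, $\xi^+:=|x_1^+|$, $y:=x_2$ and $t:=t(\xi,y)$.

\emph{Step 1: two estimates.}
If $t<1$, the optimality of $t$ in \eqref{eq:example} gives
\begin{equation}\label{eq:opt}
\xi\le2t^{\vartheta-1}y_++2t,
\end{equation}
with the convention $0^0=1$. Since $t^{\vartheta-1}y_+=t^{1-2/p}(y_+^{p/2})^{2/p}\le\max\{t,y_+^{p/2}\}$, we obtain
\begin{equation}\label{eq:xi}
\min\{\xi,1\}\le4\max\{t,y_+^{p/2}\},
\end{equation}
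which is also true if $t=1$. Hence, $\varphi'(\xi)\le(t^\vartheta+y_+^{p-1})/6$. By \eqref{eq:grad} and $h'(y)\le y_+^{p-1}$, it follows that $\ip{\nabla B(x)}{s(x)}\le\frac32y_+^{p-1}-\frac12t^\vartheta$. The convexity of $B$ gives the first estimate,
\begin{equation}\label{eq:B1}
B(x^+)\ge B(x)-\frac\lambda2\big(3y_+^{p-1}-t^\vartheta\big).
\end{equation}

Next, \eqref{eq:grad} gives $\xi^+\ge\lambda-\xi$, that is,
\begin{equation}\label{eq:lambda}
\lambda\le\xi+\xi^+ .
\end{equation}
Let $y>0$ and $\delta:=h'(y)=\min\{y,c\}^{p-1}\le c$. Then $x_2^+\ge y-\lambda\delta\ge y-\delta\xi-\delta\xi^+$. The maximum of $\delta u-\varphi(u)$ over $u\ge0$ is attained at $u=(96\delta)^{1/\vartheta}\le1$, so it is at most $96\delta^{1+1/\vartheta}$. This gives the second estimate, which does not involve $\lambda$:
\begin{equation}\label{eq:B2}
B(x^+)\ge y-\delta\xi-96\,\delta\min\{y,c\}^{p/2}.
\end{equation}

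\emph{Step 2: the decrease of $B$ in one iteration.}
Suppose that $B(x)>0$. We claim that
\begin{equation}\label{eq:onestep}
B(x^+)\ge c/2\qquad\mbox{or}\qquad B(x^+)\ge B(x)-126\min\{B(x),c\}^{1+\omega}.
\end{equation}

Let $y>c$. If $t^\vartheta\ge\delta$, then $B(x^+)\ge x_2^+\ge y>c$. Otherwise $t<c^{p/2}\le c$, and \eqref{eq:opt} gives $\xi\le4y$. Then \eqref{eq:B2} yields $B(x^+)\ge c(1-4c)-96c^2\ge c/2$.

Let $y\le c$. If $t^\vartheta\ge3y_+^{p-1}$, then $B(x^+)\ge B(x)$ by \eqref{eq:B1}. Otherwise $y>0$ and $t\le3y^{p/2}$. Since $12y^{p/2}<1$, inequality \eqref{eq:xi} gives $\xi\le12y^{p/2}$. Note that $p-1+p/2=(1+\vartheta)p/2=1+\omega$. From \eqref{eq:B2} and $\varphi(\xi)\le\xi^{1+\vartheta}/96$ we obtain
\[
B(x^+)\ge y-108y^{1+\omega},\qquad B(x)\le y+18y^{1+\omega}.
\]
As $y\le\min\{B(x),c\}$, this proves \eqref{eq:onestep}.

\emph{Step 3: proof of \textup{(i)}.}
Let $b_k:=\min\{B(x^k),c/2\}$, so that $b_0>0$. Since $126(1+\omega)c^\omega\le252c<1/2$, the function $u\mapsto u-126\min\{u,c\}^{1+\omega}$ is increasing on $[0,\infty)$. By \eqref{eq:onestep} and induction,
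\[
b_{k+1}\ge b_k(1-126b_k^\omega)>0,\qquad\forall k\in\N .
\]
For $0\le\omega u\le1/2$ we have $(1-u)^{-\omega}\le(1-\omega u)^{-1}\le1+2\omega u$. Thus, $b_{k+1}^{-\omega}\le b_k^{-\omega}+252\omega$, and
\[
b_k\ge(b_0^{-\omega}+252\omega k)^{-1/\omega}.
\]
Since $B(x)\le x_2+|x_1|$, one of $x_2^k$ and $|x_1^k|$ is at least $b_k/2$. Hence, \eqref{eq:flow} gives
\begin{equation}\label{eq:fb}
f_p(x^k)\ge(b_k/2)^p/p .
\end{equation}
As $p/\omega=2p/(3p-4)$, item (i) follows.

\emph{Step 4: proof of \textup{(ii)}.}
Suppose that $f_p(x^k)=o(k^{-p/(2p-2)})$. By \eqref{eq:fb}, we have $b_k=o(k^{-1/(2p-2)})$, and in particular $b_k=B(x^k)$ for large $k$. By \eqref{eq:lambda} and \eqref{eq:flow}, $\lambda_k\le f_p(x^k)+f_p(x^{k+1})$. Therefore, $\lambda_kb_k^{p-2}=o(1/k)$. Since $x_2^k\le B(x^k)$, inequality \eqref{eq:B1} gives
\[
b_{k+1}\ge b_k\big(1-\tfrac32\lambda_kb_k^{p-2}\big)=b_k\big(1-o(1/k)\big).
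\]
All $b_k$ are positive, so $b_k\ge k^{-o(1)}$. This contradicts $b_k=o(k^{-1/(2p-2)})$.
\end{proof}

\begin{corollary}
For iteration \eqref{eq:sg} on piecewise smooth convex functions, the following statements hold:
\begin{enumerate}[label={(\roman*)}]
\item the exponents in Theorem~\ref{th:main}, for every $p\in[2,\infty]$, and the rate $O(k^{-2})$ in Theorem~\ref{th:strong} cannot be improved by any choice of step-sizes;
\item if a run as in Theorem~\ref{th:lower} satisfies $\min_{i\le k}f_p(x^i)=o(k^{-p/(2p-2)})$, then the ratio $f_p(x^k)/\min_{i\le k}f_p(x^i)$ is unbounded.
\end{enumerate}
\end{corollary}
\begin{proof}
Item (i) follows from Lemma~\ref{le:example} and Theorem~\ref{th:lower}(i). For $p=\infty$, use that $2p/(3p-4)\to2/3$ as $p\to\infty$. Item (ii) follows from Theorem~\ref{th:lower}(ii).
\end{proof}

\begin{remark}
Theorem~\ref{th:lower} applies to the method of \cite{FSS} with any tolerances. So that method does not inherit the linear convergence of the gradient method. Item (ii) also shows that the faster rates can hold only for the best value found, not for every iterate. On $f_2$, a run whose best value has order $k^{-2}$ must return infinitely often to values of order at least $k^{-1}$.
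\end{remark}

\section{Conclusions}\label{sec7}

On piecewise smooth convex functions, a non-monotone line search reduces the cost of non-differentiability for the subgradient method from a factor $\epsilon^{-1}$ to a factor $\epsilon^{-1/2}$, up to logarithms. No choice of step-sizes gives a better exponent, and large temporary increases of the objective are necessary for the gain.

Three questions remain open. We do not know whether the rates of Theorem~\ref{th:main} can be attained by a deterministic sequence of tolerances, or without the logarithmic factor, which we made no attempt to optimize. We also do not know whether \ref{H3} can be dropped, which would cover eigenvalue problems without strict complementarity. Finally, for DC functions the quantity $q$ in the proof of Proposition~\ref{pr:key} may be negative, so the non-convex case needs a further idea.

\end{document}
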